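# Dual Averaging in Proportional Allocation Auction Games: A Sharp Threshold at α = 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Kelly mechanism, agents buy shares of a divisible resource in proportion to their bids. Dual averaging (DA) was recently shown to learn the Nash equilibrium (NE) of this game under a concavity condition that covers logarithmic valuations. We determine how far this guarantee extends in terms of the curvature of the valuations, for agents with individual budgets and positive minimum bids. For every $\alpha>3$, we construct a game with two linear agents and one $\alpha$-fair agent in which DA oscillates forever. This holds for all strongly convex regularizers and all small non-summable step sizes, from an open set of initial scores. Conversely, if every valuation has relative risk aversion at most $3$, then DA with non-summable, square-summable steps converges from every initial score, for any number of agents and any smooth convex payments. With a quadratic regularizer and common step sizes, versions of the example defeat DA from 99% of the initial bids and, for large $\alpha$, from the zero score. Online gradient descent converges in those same games.

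## I. Introduction

The Kelly mechanism [2] shares a resource, such as bandwidth, by asking each agent for a single bid. Its efficiency guarantees for strategic agents are strongest at the NE of the induced game [3]. It therefore matters whether agents who adjust their bids over time reach that equilibrium. The usual valuations in networking are the $\alpha$-fair ones [4], whose derivative is proportional to $x^{-\alpha}$. They range from linear ($\alpha=0$) through logarithmic ($\alpha=1$) to max-min fairness ($\alpha\to\infty$).

For linear valuations, Even-Dar, Mansour and Nadav [5] prove that no-regret play converges on average. Mertikopoulos and Zhou [6] prove that DA converges in variationally stable games. Building on [6], Ben Mazziane, Mboulou Moutoubi, Altman and De Pellegrini [1] give a scalar test for Rosen's diagonal strict concavity [7] and verify it for logarithmic valuations. They deduce the convergence of Online Gradient Descent (OGD) and of DA with a quadratic regularizer (DAQ), and they propose $\alpha$-fair valuations as an extension.

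Ghosh [8] shows that continuous best-response dynamics converge in the Kelly mechanism for all concave valuations, although they can cycle when bids are weighted nonlinearly. Anagnostides, Panageas, Patris and Sandholm [9] show that Follow the Regularized Leader can miss stationarity in constrained optimization, because it must cancel old gradients before acting on new ones. Soleymani, Farina and Jaillet [10] separate its regret guarantees from those of mirror descent in the presence of boundaries. To our knowledge, no earlier work gives a Kelly game in which DA fails with small steps, or identifies the curvature at which this becomes possible.

### A. Contributions

We prove three results.

1. For every $\alpha>3$, one three-agent game defeats DA for all regularizers and all fixed ratios between learning rates, for small steps and an open set of initial scores (Theorem 1).
2. If all valuations have relative risk aversion at most $3$, DA converges from every initial score under the usual step-size conditions (Theorem 2).
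3. With a quadratic regularizer and common steps, the failure occurs from ordinary initializations, in games where OGD converges (Theorem 3).

We now describe the ideas behind them.

**An expanding cycle.** An agent held at a bid constraint keeps accumulating gradients and so reacts late. In our example, three agents pass this delay around. A turn in which the price climbs to order $M$ loses a factor of order $M^2$ and gains a factor of order $M^{\alpha-1}$. For $\alpha>3$ the turns lengthen geometrically, as in Shapley's example for fictitious play [11]. The delay is the effect exploited in [9].

**A matching guarantee.** At curvature $3$, we show that the NE is variationally stable wherever the price is at most four times its equilibrium value. A modified inequality handles a dominant agent. We then show that DA enters the region where these inequalities hold and never leaves it.

### B. Paper outline

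Section II defines the game. Section III presents the algorithms, the example and the convergence guarantees. Section IV concludes. The supplementary material proves the inequality used in Theorem 2.

## II. Problem Formulation

We use the model of [1], with $n\ge2$ agents.

**Bidding.** Agent $i$ bids $z_i\in\mathcal R_i=[\epsilon_i,c_i]$, where $0<\epsilon_i<c_i$. Let $\mathcal R=\prod_i\mathcal R_i$.

**Allocation.** Given a reservation $\delta\ge0$, the *price* is $S=\delta+\sum_jz_j$. Agent $i$ receives the share $x_i=z_i/S$ and has utility $V_i(x_i)-p_i(z_i)$.

**Assumption 1.** Each $V_i$ is $C^2$ on $(0,1]$, with $V_i'>0$ and $V_i''\le0$. Each payment function $p_i$ is $C^2$, increasing and convex.

Only shares in a compact subinterval of $(0,1)$ occur, so the behavior of $V_i$ near $0$ plays no role.

**Definition 1.** A valuation has *curvature* (relative risk aversion) *at most $\alpha$* if $-xV''(x)/V'(x)\le\alpha$ for all $x$.

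An $\alpha$-fair valuation has curvature exactly $\alpha$. The derivative of agent $i$'s utility in its own bid is
$$g_i(z)=V_i'(x_i)\frac{1-x_i}{S}-p_i'(z_i).$$
By concavity, $z^*$ is a NE if and only if
$$(z_i-z_i^*)\,g_i(z^*)\le0\qquad\text{for all } i \text{ and all } z_i\in\mathcal R_i. \tag{1}$$

A NE exists by [7, Thm. 1], and a standard argument shows that it is unique. Suppose that $z\ne z'$ are equilibria with $S'\ge S$. Then $\sum_i x_i'\ge\sum_i x_i$, so some agent has $z_i'>z_i$ and $x_i'\ge x_i$. Since $V_i'(x)(1-x)$ is positive and strictly decreasing, $g_i(z')<g_i(z)$. But (1) gives $g_i(z)\le0\le g_i(z')$, a contradiction.

**Notation.** We write $z^*$ for the NE, $S^*$ for its price, and $a_+=\max(a,0)$.

## III. Repeated Kelly Game

### A. Bidding algorithms

**Dual Averaging (DA).** Agent $i$ has a *regularizer* $h_i$, which is a continuous, strongly convex function on $\mathcal R_i$. It keeps a *score* $Y_i$ and plays
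$$z_i(t)=Q_i(Y_i(t)),\qquad Y_i(t+1)=Y_i(t)+\eta_t\,g_i(z(t)),$$
where $Q_i(y)=\arg\max_{z\in\mathcal R_i}\{zy-h_i(z)\}$. The map $Q_i$ is nondecreasing and Lipschitz. It tends to $\epsilon_i$ at $-\infty$ and to $c_i$ at $+\infty$.

This is the scheme of [6], called RRM in [1]. Personalized rates $\lambda_i\eta_t$ are covered by replacing $h_i$ with $h_i/\lambda_i$. A nonzero initial score amounts to adding a linear term to $h_i$. Taking $h_i(z)=z^2/2$, a constant step and $Y(1)=0$ gives the DAQ algorithm analyzed in [1, Thm. 4].

**Online Gradient Descent (OGD).** Agent $i$ plays $z_i(t+1)=\Pi_{\mathcal R_i}\big(z_i(t)+\eta_tg_i(z(t))\big)$, where $\Pi$ denotes projection.

We always assume $\eta_t>0$ and $\sum_t\eta_t=\infty$. We measure *time* by letting round $t$ last $\eta_t$, so that the score $Y_i$ changes at rate $g_i$.

### B. A three-agent example

Fix $\alpha>3$. Choose $M\ge1000$ so large that
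$$(M/216)^{\alpha-1}\ge2\cdot10^{11}M^2. \tag{2}$$
Let $N\ge3M$, and let $\theta>0$ be small in terms of $\alpha,M,N$.

The game $\mathcal G(\alpha,M,N,\theta)$ has payments $p_i(z)=z$, reservation $\delta=\theta^2$, and valuations
$$V_1(x)=\frac x\theta,\qquad V_2(x)=101x,\qquad V_3(x)=\frac{(9800\,\theta)^\alpha}{103^{\alpha-1}}\cdot\frac{x^{1-\alpha}}{1-\alpha}.$$
Writing $z=(w_1,\theta w_2,\theta w_3)$, the action sets are
$$w_1\in[100,N],\qquad w_2\in[100,M^2],\qquad w_3\in[9800,10200].$$

As $\theta\to0$, the gradients converge uniformly on this box to
$$\bar g_1=\frac{w_2+w_3}{w_1^2}-1,\qquad \bar g_2=\frac{101}{w_1}-1,\qquad \bar g_3=\Big(\frac{9800}{w_3}\Big)^{\alpha}\Big(\frac{w_1}{103}\Big)^{\alpha-1}-1 .$$

Call agent 1 *low* if $w_1\le100.5$ and *high* if $w_1\ge2M$. Call agent 2 or 3 *low* (*high*) if $w_i$ is within $1$ of its lower (upper) limit. Put $\kappa=10^{-3}$. For small $\theta$ we have
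$$g_i\ge-1,\qquad g_1\le M^2,\qquad g_2\le1 \tag{3}$$
everywhere, together with the following implications. Each holds strictly for $\bar g$ by substitution, and hence holds for $g$.

| | Condition | Consequence |
|---|---|---|
| G1 | 3 is high and $w_1\le101.3$ | $g_1\ge\kappa$ |
| G2 | $w_1\ge101.2$ | $g_2\le-\kappa$ |
| G3 | 2 is low and $w_1\ge102$ | $g_1\le-\kappa$ |
| G4 | $w_1\le102.5$ | $g_3\le-\kappa$ |
| G5 | 2 and 3 are low | $g_1\le-\kappa$ |
| G6 | 1 is low | $g_2\ge\kappa$ |
| G7 | 2 is high and $w_1\le M/2+1$ | $g_1\ge\kappa$ |
| G8 | 1 is high | $g_1<0$ |
| G9 | $w_1\ge500$ | $g_3\ge\frac12(w_1/108)^{\alpha-1}$ |

**The equilibrium.** Consider a solution of (1) for the field $\bar g$.

- If $w_1<101$, then $w_2=M^2$ and so $\bar g_1>0$, which is impossible.
- If $w_1>101$, then $w_2=100$, and $\bar g_1\ge0$ gives $w_1^2\le10300$. Hence $w_3=9800$ and $\bar g_1<0$, which is again impossible.

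So $w_1=101$, and the only solution is $(101,401,9800)$. Condition (1) passes to limits. Therefore, for small $\theta$, the NE $w^*$ is within $0.1$ of this point in each coordinate. By G4, $w_3^*=9800$.

### C. Failure of convergence above curvature three

**Theorem 1 (Non-convergence of DA).** *Let $\alpha>3$, and let $M,N,\theta$ be as above. For every choice of regularizers, there are $\bar\eta>0$ and a nonempty open set $U\subset\mathbb R^3$ with the following property. If $Y(1)\in U$ and $\eta_t\le\bar\eta$ for all $t$, then under DA:*

1. *$\inf_t\|z(t)-z^*\|>0$;*
2. *$\liminf_t S(t)\le101$ and $\limsup_t S(t)\ge M/2$;*
3. *the averages $\sum_{t\le T}\eta_tz(t)/\sum_{t\le T}\eta_t$ do not converge to $z^*$.*

The game does not depend on the regularizers, and $M$ can be arbitrarily large.

Choose $\bar\eta\le M^{-2}$ so that each round changes $w_1$ by at most $0.1$. Choose $L\ge1$ so that every agent $i$ is low when $Y_i\le-L$ and high when $Y_i\ge L$. Call a score vector *loaded* if
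$$|Y_1|\le2L,\qquad|Y_2|\le2L,\qquad Y_3\ge C_0M^2L,$$
where $C_0$ is a large absolute constant.

**Lemma 1 (One turn).** *Starting from a loaded vector with $Y_3=R$, the scores are loaded again after a finite time $D\ge R/2$, and then $Y_3\ge4D$. This turn consists of four consecutive phases, in which agent 3 is high, agent 2 is low, agent 1 is low, and agent 2 is high, respectively. The first phase lasts at least $R/2$, and the last one reaches $w_1\ge M/2$.*

*Proof.* Below, $O(L)$ denotes a quantity bounded by an absolute multiple of $L$. We take $C_0$ so large that all these quantities are at most $\kappa^3C_0L/32$.

By G8 and (3), $Y_1\le2L$ at all times. We use two observations about an interval of rounds.

- **(Up)** Let $b<2M$. Suppose that $g_1\ge\kappa$ whenever $w_1\le b$, and that initially $Y_1\ge-2L$. While $w_1\le b$, the score $Y_1$ is below $L$ and rises at rate at least $\kappa$. So $w_1$ exceeds $b$ within time $O(L)$. It can decrease only from above $b$, so afterwards $w_1\ge b-0.1$.
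- **(Down)** Suppose that agent 2 is low. By G3 and the symmetric argument, $w_1\le102.1$ after time $O(L)$.

Let $D_j$ denote the duration of phase $j$.

*Phase 1: until $Y_3<L$.* Agent 3 is high, and (3) gives $D_1\ge R-L\ge R/2$.

By G1 and (Up), $w_1\ge101.2$ after time $O(L)$. At that moment $Y_2\le O(L)$ by (3). From then on, $Y_2$ falls at rate at least $\kappa$ by G2. So agent 2 becomes low after a further time $O(L)$ and stays low. By (Down) and G4, $Y_3$ eventually falls at rate at least $\kappa$, so the phase ends. At its end,
$$Y_2\le-\kappa D_1+O(L),\qquad 0\le Y_3<L.$$

*Phase 2: until $Y_2>-L$.* Agent 2 remains low, and (3) gives $D_2\ge\kappa D_1-O(L)\ge\kappa D_1/2$.

The bound $w_1\le102.1$ persists. By G4, agent 3 becomes low after time $O(L)$ and stays low. Then $Y_1$ falls at rate at least $\kappa$ by G5. Once agent 1 is low, $Y_2$ rises by G6, so the phase ends. At its end,
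$$Y_1\le-\kappa D_2+O(L).$$

*Phase 3: until $Y_1>-L$.* Agent 1 is low, and (3) gives
$$D_3\ge\frac{\kappa D_2-O(L)}{M^2}\ge\frac{\kappa D_2}{2M^2}.$$
By G6, $Y_2$ rises at rate at least $\kappa$ throughout. Once agent 2 is high, $Y_1$ rises by G7, so the phase ends. At its end, $Y_2\ge\kappa D_3-L$.

*Phase 4: until $Y_2<L$.* Agent 2 is high, and
$$D_4\ge\kappa D_3-2L\ge\kappa D_3/2\ge\kappa^3C_0L/16.$$
By G7 and (Up), $w_1\ge M/2$ after a time $O(L)\le D_4/2$. From then on $Y_2$ falls by G2, so the phase ends. During that part of the phase, G9 and (2) give $g_3\ge10^{11}M^2$. At the end, $0\le Y_2<L$. Also $Y_1>-L$, since agent 1 is not low.

The lower bounds on the durations give
$$D=\sum_jD_j\le\Big(1+\frac2\kappa+\frac{4M^2}{\kappa^2}+\frac{8M^2}{\kappa^3}\Big)D_4\le10^{10}M^2D_4 .$$
Since $Y_3\ge0$ at the end of phase 1 and $g_3\ge-1$, the turn ends with
$$Y_3\ge10^{11}M^2D_4/2-D\ge4D\ge2R .$$
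So the scores are loaded again. ∎

*Proof of Theorem 1.* Let $U$ be the interior of the set of loaded vectors. By Lemma 1, the turns repeat forever.

In every round, agent 3 is high, or agent 2 is low or high, or agent 1 is low. Each of these conditions keeps $w$ at distance at least $0.4$ from $w^*$. This proves the first claim. The second follows from phases 3 and 4, since $0\le S-w_1\le0.5$ for small $\theta$.

For the third claim, we show by induction that the time elapsed at the start of a turn is at most the current value $R$ of $Y_3$. Indeed, at the start of the next turn it is at most $R+D\le3D$, while $Y_3\ge4D$. Hence, when phase 1 ends, it accounts for at least a third of the elapsed time. The average of $w_3$ is then at least $9800+399/3$, whereas $w_3^*=9800$. ∎

### D. Convergence guarantees up to curvature three

**Theorem 2 (Convergence of DA).** *Under Assumption 1, suppose that every $V_i$ has curvature at most $3$, and fix any regularizers. There is $\bar\eta>0$ with the following property. For every initial score and every $\xi>0$, there is a constant $C$ such that*
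$$\sum_{t\le T}\eta_t\,\mathbf 1\{\|z(t)-z^*\|\ge\xi\}\le C\Big(1+\sum_{t\le T}\eta_t^2\Big) \tag{4}$$
*for all $T$ and all step sequences bounded by $\bar\eta$. In particular:*

1. *if $\sum_t\eta_t^2<\infty$, then $z(t)\to z^*$;*
2. *with a constant step proportional to $T^{-1/2}$, all but $O(\sqrt T)$ of the first $T$ bid profiles are within $\xi$ of $z^*$.*

We first introduce notation for the proof. Let
$$P=\frac S{S^*},\quad u_i=\frac{z_i}{z_i^*},\quad \pi_i=\frac{z_i^*}{S^*},\quad \rho_i=\frac{V_i'(x_i)}{V_i'(\pi_i)},\quad e_i=\rho_i(1-x_i)-(1-\pi_i)P .$$
Put $\pi_0=\delta/S^*$ and $u_0=1$. Then $\sum_{i\ge0}\pi_i=1$, $\sum_{i\ge0}\pi_iu_i=P$ and $x_i=\pi_iu_i/P$. Other sums run over the agents only.

Since $V_i'$ is nonincreasing and $x^3V_i'(x)$ is nondecreasing,
$$\rho_i\text{ lies between }1\text{ and }(P/u_i)^3. \tag{5}$$
In particular,
$$u_i\ge P\ \Longrightarrow\ e_i\le(1-\pi_i)(1-P). \tag{6}$$
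We also have $g_i(z)=V_i'(\pi_i)e_i/S+g_i(z^*)-\big(p_i'(z_i)-p_i'(z_i^*)\big)$. So (1) and the convexity of $p_i$ give
$$(u_i-1)\,g_i(z)\le(u_i-1)\,V_i'(\pi_i)\,e_i/S. \tag{7}$$

Finally, define
$$E_a(z)=\sum_i\pi_i(u_i-a)_+,\qquad b=\max\Big(3,\ \frac1{1-\max_{i\ge1}\pi_i}\Big).$$
Note that $P\le a+E_a$ for every $a\ge1$. Let $K_i(u)=(u-1)\big(1+\frac14(u-4)_+\big)$ if $\pi_i>2/3$, and let $K_i(u)=u-1$ otherwise.

**Lemma 2 (Stability inequality).** *Suppose that all curvatures are at most $3$, and let $z\ne z^*$.*

1. *If $P\le4$, then $\sum_i\pi_i(u_i-1)e_i<0$.*
2. *If $E_b(z)\le1$, then $\sum_i\pi_iK_i(u_i)e_i<0$.*

The proof is in the supplementary material. The next lemma shows that DA is confined to the region of part 2, up to a small error.

**Lemma 3 (Absorption).** *Suppose that all curvatures are at most $3$, and let $\omega>0$. There is $\bar\eta>0$ such that, for every initial score and all steps bounded by $\bar\eta$, we have $E_b(z(t))\le1+\omega$ from some time on. This time is bounded independently of the steps.*

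*Proof.* Let $a\ge b$, so that $a\ge3$ and $1/a\le1-\pi_i$ for every agent. We claim that
$$u_i\ge a\ \text{ and }\ 1<P\le1.35a\quad\Longrightarrow\quad g_i<0. \tag{8}$$
By (7), it suffices to show that $e_i<0$. If $P\le u_i$, this follows from (6). Otherwise, (5) gives
$$\frac{\rho_i(1-x_i)}P\le\frac{P(P-\pi_iu_i)}{u_i^3}\le\frac{1.35\,(1.35-\pi_i)}a\le1.35\Big(0.35+\frac13\Big)(1-\pi_i)<1-\pi_i,$$
which proves (8).

Let $\sigma=\min(\omega/3,\,0.005)$. Choose $\bar\eta$ so that each round changes every $u_i$, and hence $P$, by at most $\sigma$. Suppose that $P\le1.35a$ from some round on. Call a round *cheap* if $P<1+\sigma$.

After a cheap round, $E_{a+\sigma}\le P\le1+2\sigma$. In any other round, an agent with $u_i\ge a$ does not raise its bid, by (8), and an agent with $u_i<a$ stays below $a+\sigma$. So $E_{a+\sigma}$ does not increase in such a round. Hence the bound $E_{a+\sigma}\le1+2\sigma$ persists once it holds.

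This bound is reached in bounded time. By (8) and compactness, as long as no cheap round occurs, every agent with $u_i\ge a$ loses score at a rate bounded away from zero. Since $Q_i(y)\to\epsilon_i\le z_i^*$ as $y\to-\infty$, each such agent reaches $u_i<a$, and then stays below $a+\sigma$.

From then on, $E_a\le1+3\sigma$, and so $P\le a+1.015\le1.34a$.

Start with $a$ so large that $P\le1.35a$ on all of $\mathcal R$, and repeatedly replace $a$ by $\max(b,\,1.34a/1.35)$. We reach $a=b$ after finitely many stages. Scores grow at most linearly in time, so the duration of each stage is bounded independently of the steps. ∎

*Proof of Theorem 2.* Let
$$H_i(z_i)=\frac{\pi_iK_i(z_i/z_i^*)}{V_i'(\pi_i)},\qquad \Gamma(z)=\sum_iH_i(z_i)\,g_i(z).$$
By (7) and Lemma 2, $\Gamma<0$ on $\{E_b\le1\}\setminus\{z^*\}$. Since $E_b(z^*)=0$, the compact set $\{\Gamma\ge0,\ E_b\ge1\}$ contains no point with $E_b=1$. Hence there is $\omega>0$ such that $\Gamma<0$ on $\{E_b\le1+\omega\}\setminus\{z^*\}$. Take $\bar\eta$ from Lemma 3 for this $\omega$.

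We use the potential
$$\Phi(Y)=\sum_i\int_0^{Y_i}H_i(Q_i(y))\,dy .$$
For affine $H_i$, this is a weighted form of the Fenchel coupling of [6], up to a constant. General potentials in score space are studied in [10].

The potential is bounded below. Indeed, if $h_i^*$ denotes the convex conjugate of $h_i$, then for every $Y$,
$$\int_0^{Y}(Q_i(y)-z_i^*)\,dy=h_i^*(Y)-z_i^*Y-h_i^*(0)\ge-h_i(z_i^*)-h_i^*(0).$$
Because $Q_i$ is monotone, this integral can decrease only on an initial segment as $Y$ moves away from $0$. Its total decrease is therefore bounded. The same holds for each term of $\Phi$, since $H_i(z)$ equals $z-z_i^*$ times a bounded positive factor.

The functions $H_i\circ Q_i$ are Lipschitz and the gradients are bounded. So, for a constant $C_1$,
$$\Phi(Y(t+1))\le\Phi(Y(t))+\eta_t\Gamma(z(t))+C_1\eta_t^2. \tag{9}$$
After the bounded time given by Lemma 3, we have $\Gamma(z(t))\le0$. Moreover, $\Gamma(z(t))$ is then below a negative constant whenever $\|z(t)-z^*\|\ge\xi$. Summing (9) proves (4), and part 2 follows.

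For part 1, discard the finitely many initial rounds up to the last one with $\eta_t>\bar\eta$. By (4), the total time spent at distance at least $\xi$ from $z^*$ is finite. Bids move at bounded speed, so each visit to distance $2\xi$ is followed by a fixed positive time at distance at least $\xi$. Hence such visits eventually stop. Since $\xi$ is arbitrary, $z(t)\to z^*$. ∎

Theorem 2 covers every mixture of $\alpha_i$-fair agents with $\alpha_i\in[0,3]$. By comparison, with identity payments, the test in [1, Thm. 2] fails as soon as one $\alpha_i$ exceeds $1$, because its test function grows like $x_i^{1-\alpha_i}$ as $x_i\to0$.

Combining Theorems 1 and 2 gives the threshold.

**Corollary 1.** *Consider all games that satisfy Assumption 1 and have curvatures at most $\alpha$. DA converges to the NE in all of them, for all regularizers, all initial scores and all non-summable, square-summable steps, if and only if $\alpha\le3$.*

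### E. Ordinary initializations and comparison with OGD

Theorem 1 starts from a large score. We now show that the dynamics can create such a score by themselves.

**Theorem 3 (DAQ versus OGD).** *Let all agents use $h_i(z)=z^2/2$ and the same steps. In each of the following settings, take $\theta$ and then $\bar\eta$ sufficiently small. Then the conclusions of Theorem 1 hold, the first one from time $3$ onward.*

1. *The exponent $\alpha>3$ is arbitrary, $M\ge1000$ satisfies (2), $N$ is large, and $Y(1)=z(1)\in\mathcal R$ with $z_1(1)\ge N/100$. These bids fill at least 99% of the volume of $\mathcal R$.*
2. *The exponent $\alpha$ is sufficiently large, $M=1000$, $N=3000$ and $Y(1)=0$.*

*In both games, OGD with common, non-summable, square-summable steps converges to $z^*$ from every initial profile.*

*Proof.* Here $Q_i=\Pi_{\mathcal R_i}$, so we may take $L=N$. For the claims about DA, it suffices to reach a loaded vector by time $3$. The proof of Theorem 1 then applies.

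*Setting 1.* Run until the elapsed time first reaches $1$. By (3), $w_1\ge N/100-2\ge N/200$ throughout. At that point, G9 gives $Y_3\ge\frac12(N/21600)^2$, which exceeds $C_0M^2N$ for large $N$. Also $|Y_1|,|Y_2|\le2N$, by G8 and (3). So the scores are loaded.

*Setting 2.* Condition (2) holds for large $\alpha$. Take $\theta M^2\le10^{-3}$, so that agent 2 bids its budget whenever $Y_2\ge10^{-3}$. For small $\theta$, the formulas for $\bar g$ give:

- $g_1\le101$ everywhere;
- $g_2\ge0.0099$ when $w_1=100$;
- $g_2\ge-0.07$ when $w_1\le108$;
- $g_1\ge80$ when $w_1\le108$ and $w_2=M^2$.

While $Y_1\le100$, we have $w_1=100$, so agent 2 reaches its budget by time $0.11$. Therefore $Y_1$ passes $100$ at a time between $100/101$ and $1.4$. At that time $Y_2\ge0.0098$.

Within a further time $0.101$, the score $Y_1$ passes $108$. Indeed, $Y_2$ loses at most $0.0071$ in the meantime, so agent 2 stays at its budget.

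For the next half unit of time, $w_1\ge107.5$ by (3). Since
$$\frac{9800\cdot107.5}{10200\cdot103}>1.002,$$
we have $g_3\ge\frac12\,1.002^{\alpha-1}$ during that period, for large $\alpha$ and small $\theta$. So before time $3$ we reach
$$Y_3\ge\tfrac14\,1.002^{\alpha-1}-2,\qquad |Y_1|\le303,\qquad |Y_2|\le3.$$
This vector is loaded for large $\alpha$, because $C_0$ is an absolute constant.

*OGD.* Take $\theta M^4\le0.1\kappa$, and consider rounds late enough that $\eta_t\le0.1M^{-2}$.

Consider a maximal run of rounds with $w_1\ge102$. By G2, agent 2 reaches its minimum bid within time $0.2M^{-2}$ and stays there. Then $w_1$ falls by G3. So every such run is finite. A run entered from below starts with $w_1\le102.1$, and by (3) it never exceeds $102.3$. Thus eventually $w_1\le102.5$, and by G4, eventually $z_3=z_3^*$.

Agents 1 and 2 then play a linear Kelly game with reservation $\delta+z_3^*$ and equilibrium $(z_1^*,z_2^*)$, within a compact region where $P\le4$. Put $r_i=1/V_i'(\pi_i)$. By (7) and part 1 of Lemma 2, the function $\Gamma=\sum_{i\le2}r_i(z_i-z_i^*)g_i$ is negative in this region, except at the equilibrium. Since projections are nonexpansive, the potential $\frac12\sum_{i\le2}r_i(z_i-z_i^*)^2$ satisfies (9). We conclude as in Theorem 2. ∎

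## IV. Conclusion

With budgets and positive minimum bids, curvature $3$ is the exact limit for the global convergence of dual averaging in the Kelly mechanism. Up to this value, no diagonal concavity assumption is needed. Above it, three agents can produce price swings of arbitrarily large ratio forever, in a game whose equilibrium OGD finds.

Several questions remain open. The example uses unequal minimum bids and valuations of different shapes. The model of [1] allows both, but its Theorem 4 assumes equal minimum bids and a common shape, and we have not determined the threshold under those restrictions. Our constants are not optimized. In particular, the zero-score example needs a very large $\alpha$, and the threshold for that initialization may exceed $3$. Finally, we have not treated the variant of DA that rescales the entire score by a time-varying rate.

## V. Supplementary Material

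### A. Proof of Lemma 2

Define
$$A_i=(u_i-1)(\rho_i-1)-(P-1)^2,\qquad F_i=(1-x_i)A_i-\frac{\pi_i(P-u_i)^2}{P}.$$
Substituting $x_i=\pi_iu_i/P$ and expanding gives $(u_i-1)e_i=F_i+(P-1)(P-u_i)$. Since $\sum_{i\ge0}\pi_i(P-u_i)=0$, we obtain
$$\Lambda_0:=\sum_i\pi_i(u_i-1)e_i=\sum_i\pi_iF_i-\pi_0(P-1)^2. \tag{10}$$

**Lemma 4.** *For every agent, $A_i\le d(P):=\frac4{27}(P-4)_+(P-1)^2$.*

*Proof.* Drop the index and put $v=P/u$. By (5), the product $(u-1)(\rho-1)$ is positive only if $u$ lies strictly between $1$ and $P$. In that case it is at most $(u-1)(v^3-1)$.

Suppose that $P<u<1$. If $v\le1/2$, then $(1-P)^2\ge1-2uv\ge1-u$. If $1/2\le v<1$, then $4v\ge1+v+v^2$, and so
$$(1-P)^2=\big((1-v)+v(1-u)\big)^2\ge4v(1-v)(1-u)\ge(1-v^3)(1-u).$$
In both cases $A\le0$.

Suppose now that $1<u<P$. Write $v=1+s(P-1)$ with $s\in(0,1)$. Then
$$m:=\frac{(u-1)(v^3-1)}{(P-1)^2}=s(1-s)\Big(v+1+\frac1v\Big).$$
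For fixed $s$, we have $\partial m/\partial P=s^2(1-s)(1-v^{-2})\in[0,4/27]$. At $P=4$,
$$1-m=\frac{(1-3s^2)^2}{1+3s}\ge0 .$$
Hence $m\le1+\frac4{27}(P-4)_+$, as required. ∎

**Part 1.** Let $P\le4$. By Lemma 4, every $F_i\le0$. If $F_i=0$, then $u_i=P$, so $\rho_i=1$ and $A_i=-(P-1)^2$. Since $x_i<1$, this forces $u_i=P=1$. By (10), $\Lambda_0<0$ unless $z=z^*$.

**Part 2.** Let $\Lambda=\sum_i\pi_iK_i(u_i)e_i$. If every agent has $\pi_i\le2/3$, then $b=3$, so $P\le4$ and $\Lambda=\Lambda_0<0$.

Otherwise, exactly one agent has $\pi_i>2/3$. We drop its index. Then $b=1/(1-\pi)$ and
$$\Lambda=\Lambda_0+\pi Je,\qquad J=\tfrac14(u-1)(u-4)_+ .$$
The condition $E_b\le1$ bounds the remaining bids, including the reservation:
$$P-\pi u\le(1-\pi)b+1=2.$$
In particular, $P<u+2$.

*Case 1: $P\le4$.* If $J>0$, then $u>4\ge P\ge\pi u>1$, so $e<0$ by (6). Hence $\Lambda\le\Lambda_0<0$.

In the remaining cases $P>4$. By (10) and Lemma 4,
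$$\Lambda\le\pi(F+Je)+(1-\pi)\,d(P). \tag{11}$$

*Case 2: $4<P\le u$.* Here $\rho\le1$, so $F\le0$. By (6),
$$\pi Je\le-\frac\pi4(1-\pi)(P-4)(P-1)^2 .$$
Since $\pi/4>1/6>4/27$, inequality (11) gives $\Lambda<0$.

*Case 3: $P>4$ and $u<P<u+2$.* By (5),
$$(u-1)(\rho-1)\le(u-1)\Big(\big(1+\tfrac2u\big)^3-1\Big)=6+\frac6u-\frac4{u^2}-\frac8{u^3}\le8. \tag{12}$$
For $u\ge3$, the last step follows from $6/u\le2$. For $u\le3$, it follows from $6/u-4/u^2\le9/4$ and $8/u^3>1/4$.

Using $1-x=(1-\pi)+\pi(P-u)/P$, we can write
$$F+Je=(1-\pi)X+\frac{\pi(P-u)}PZ,$$
where $X=A+J(\rho-P)$ and $Z=A-(P-u)+J\rho$. By (12) and $u<P$,
$$Z\le8-(P-1)^2+\tfrac14(P-4)(P+7)=\tfrac14P(11-3P)<0 .$$
In view of (11) and $\pi>2/3$, it remains to prove that
$$-X\ge\tfrac29(P-4)(P-1)^2. \tag{13}$$

By (12),
$$-X\ge(P-1)^2-8+\tfrac14(u-4)_+\big((u-1)(P-1)-8\big),$$
and the last term is nonnegative.

For $4<P\le6$, it therefore suffices that $\frac19(P-1)^2(17-2P)\ge8$. The left side equals $9$ at $P=4$ and is increasing on $[4,6]$.

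For $P=6+q$ with $q\ge0$, we have $u\ge4+q$, and so
$$-X\ge\frac{q^3}4+3q^2+\frac{47q}4+17\ge\frac{2q^3+24q^2+90q+100}9=\frac29(P-4)(P-1)^2 .$$
The middle inequality holds coefficient by coefficient. This proves (13) and completes the proof of Lemma 2. ∎
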